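# Converse Theorems and Exact Thresholds for the Proximal Point Method without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method with small Lipschitz proximal terms is known to generate a convergent sequence for the inclusion $y\in T(x)$, uniformly in $y$, when $T$ is metrically regular. We prove a converse for every mapping with locally closed graph between Banach spaces. If, for all such terms, the method is uniformly convergent in a purely $\varepsilon$–$\delta$ sense at all points of the graph near the reference point, then $T$ is metrically regular. No rate and no estimate is assumed. The supremum of the admissible Lipschitz constants is exactly half the reciprocal of the regularity modulus if solutions are locally unique, or if $T$ acts in $\mathbb R^m$ and its graph is an $m$-dimensional Lipschitz manifold or semi-algebraic set. In the second case, $2m^2$ linear terms suffice to detect metric regularity. For the classical proximal term in $\mathbb R^m$, we obtain convergent sequences under a coderivative inequality that covers both maximal monotone and metrically regular mappings. For subdifferentials of prox-regular, subdifferentially continuous functions, this inequality is also necessary for local convergence at all nearby points of the graph.

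**Key words:** proximal point algorithm, set-valued mapping, metric regularity, uniform convergence, coderivative.

**AMS Subject Classification:** 49J53, 49J40, 65K10, 90C48.

## 1 Introduction

Let $T$ be a set-valued mapping between Banach spaces $X$ and $Y$, and let $0\in T(\bar x)$. To solve the inclusion

$$y\in T(x) \tag{1.1}$$

for $y$ near $0$, one may choose Lipschitz functions $g_n:X\to Y$ with $g_n(0)=0$ and run the iteration

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\ldots \tag{1.2}$$

We call $g_n$ the *proximal terms*. For $X=Y$ and $g_n(u)=\lambda_nu$ with $\lambda_n>0$, this is the classical method

$$y\in \lambda_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\ldots \tag{1.3}$$

developed by Martinet [18] and Rockafellar [22] for monotone problems.

Two separate theories deal with mappings that are not monotone. The first, due to Pennanen [21] and Iusem, Pennanen and Svaiter [14], assumes that $T^{-1}+\rho I$ is locally maximal monotone for some $\rho$; see [1, 5, 16] for recent relaxations of monotonicity. The second was started by Aragón Artacho, Dontchev and Geoffroy [2] and assumes metric regularity. If $\operatorname{reg}T$ denotes the regularity modulus, it provides a linearly convergent sequence whenever the $g_n$ have a common Lipschitz constant $\lambda$ with $2\lambda\operatorname{reg}T<1$. Aragón Artacho and Geoffroy [4], whose paper is our starting point, proved that the convergence is uniform in $y$ when $4\lambda\operatorname{reg}T<1$.

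We ask which of these assumptions the method really needs. The converse results that we know deduce one estimate from another. Dontchev [7] characterized metric regularity by a form of uniform convergence of Newton's method that includes a Lipschitz bound in $y$. Aragón Artacho and Gaydu [3] characterized it by the Aubin property of the set of convergent sequences (1.2). Klatte and Kummer [15] and Luke, Teboulle and Thao [17] derived regularity properties from linear rates.

Here we start from convergence alone, in the qualitative sense of Definition 2.2, required at all points of the graph near $(\bar x,0)$. As in [2, 4], convergence means that *some* sequence from the given starting point converges. For mappings with locally closed graph we prove the following.

1. In arbitrary Banach spaces, (1.2) is uniformly convergent for all proximal terms with small Lipschitz constant if and only if $T$ is metrically regular (Theorem 3.2).

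2. The threshold $2\lambda\operatorname{reg}T=1$ is exact for each individual mapping in three situations: for contraction towards every nearby solution, with no further assumption (Theorem 3.5); for uniform convergence, when solutions are locally unique (Theorem 3.6); and for uniform convergence, when $T$ acts in $\mathbb R^m$ and has an $m$-dimensional graph in the sense of Definition 4.1 (Theorem 4.3). The last class contains Lipschitz equations, variational inequalities with Lipschitz data, and semi-algebraic subdifferentials. For it, linear terms of rank one already force regularity.

3. For (1.3) in $\mathbb R^m$, one inequality on the normals to the graph gives local convergence and covers the hypotheses of both theories above, as well as mappings that satisfy neither. For subdifferentials of prox-regular, subdifferentially continuous functions the inequality is also necessary, and it determines the admissible parameters up to an endpoint (Theorem 5.2).

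Section 2 contains the definitions and the known sufficiency result. Section 3 treats Banach spaces, Section 4 linear proximal terms, and Section 5 the classical term. The examples in Section 6 show why the main restrictions are needed.

## 2 Background material

The spaces $X$ and $Y$ are nonzero real Banach spaces, $\mathbb R^m$ carries the Euclidean norm, and $\mathbb B_r(x)$ is a closed ball. We put $\bar z=(\bar x,0)$ and $W_r=\mathbb B_r(\bar x)\times\mathbb B_r(0)$. *Throughout, $\bar z\in\operatorname{gph}T$ and $\operatorname{gph}T\cap W_r$ is closed for some $r>0$.* We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Definition 2.1.** *The mapping $T$ is metrically regular at $\bar x$ for $0$ if there is $\kappa>0$ such that $d(x,T^{-1}(y))\le\kappa\,d(y,T(x))$ for all $(x,y)$ near $\bar z$. The infimum of such $\kappa$ is denoted by $\operatorname{reg}T$; it is $\infty$ if there is none.*

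By the equivalence with the Aubin property of $T^{-1}$ (see [9]), $\operatorname{reg}T$ is also the infimum of all $\kappa$ such that

$$d(c,T^{-1}(v'))\le\kappa\|v'-v\|\quad\text{for all }(c,v)\in\operatorname{gph}T\text{ near }\bar z\text{ and all }v'\text{ near }0. \tag{2.1}$$

**Definition 2.2.** *Fix the terms $g_n$ and a point $(x^*,y^*)\in\operatorname{gph}T$. The method is uniformly convergent at $(x^*,y^*)$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property: for all $x_0\in\mathbb B_\delta(x^*)$ and $y\in\mathbb B_\delta(y^*)$, some sequence (1.2) starting from $x_0$ stays in $\mathbb B_\varepsilon(x^*)$ and converges to a solution of (1.1). It is locally convergent at $(x^*,y^*)$ if this is required only for $y=y^*$. Either property holds around $\bar z$ if it holds at every point of $\operatorname{gph}T$ in some neighborhood of $\bar z$.*

The neighborhood may depend on the terms $g_n$, and $\delta$ may depend on the terms, on the point and on $\varepsilon$ in any way.

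Let $\mathcal G_\lambda$ be the set of functions $g:X\to Y$ with $g(0)=0$ that are Lipschitz with constant $\lambda$. The *proximal radius* $\operatorname{rad}T$ is the supremum of all $\lambda>0$ such that the method is uniformly convergent around $\bar z$ for every sequence $g_n\in\mathcal G_\lambda$. It is $0$ if there is no such $\lambda$.

The next statement is essentially known [2, 3, 4]. We include its proof, which is the Lyusternik–Graves iteration, to fix the constants.

**Proposition 2.3.** *Let $\operatorname{reg}T<\kappa$ and $2\kappa\lambda<1$, and put $q=\kappa\lambda/(1-\kappa\lambda)$. There is $r>0$ such that for all $(x^*,y)\in\operatorname{gph}T\cap W_r$, $x_0\in\mathbb B_r(\bar x)$ and $g\in\mathcal G_\lambda$ there is $x_1$ with*

$$y\in g(x_1-x_0)+T(x_1)\quad\text{and}\quad\|x_1-x^*\|\le q\|x_0-x^*\|. \tag{2.2}$$

*Consequently, $\operatorname{rad}T\ge1/(2\operatorname{reg}T)$.*

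*Proof.* Put $(u_0,v_0)=(x^*,y)$. Given $(u_k,v_k)\in\operatorname{gph}T$, let $v_{k+1}=y-g(u_k-x_0)$ and use (2.1) to choose $u_{k+1}\in T^{-1}(v_{k+1})$ with $\|u_{k+1}-u_k\|\le\kappa\|v_{k+1}-v_k\|$. By induction,

$$\|u_{k+1}-u_k\|\le(\kappa\lambda)^{k+1}\|x_0-x^*\|.$$

All the points $(u_k,v_k)$ lie within a fixed multiple of $r$ from $\bar z$, so the construction is valid for small $r$. The limit $x_1$ of $u_k$ satisfies (2.2).

Now let $(x^*,y^*)\in\operatorname{gph}T\cap W_{r/2}$, $x_0\in\mathbb B_\delta(x^*)$ and $y\in\mathbb B_\delta(y^*)$, with $\delta$ small. Choose $x\in T^{-1}(y)$ with $\|x-x^*\|\le\kappa\delta$. Since $q<1$, repeated use of (2.2) at $(x,y)$ gives a sequence (1.2) that converges to $x$ and stays within $(1+2\kappa)\delta$ of $x^*$. $\square$

We use Ekeland's principle in the following form. If $\Phi$ is continuous and bounded below on a nonempty complete metric space and $\varepsilon>0$, then there is $z^*$ such that $\Phi(z)>\Phi(z^*)-\varepsilon\,d(z,z^*)$ for all $z\ne z^*$.

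## 3 Necessity of metric regularity in Banach spaces

We test the method with the terms $g(u)=-\lambda\|u\|e$, which keep the values $y-g(x_{n+1}-x_n)$ on a line. The use of Ekeland's principle below follows the usual pattern of regularity criteria [13]. Lipschitz perturbations designed to destroy regularity are familiar from work on the radius of metric regularity [8, 12].

**Lemma 3.1.** *Let $\|e\|=1$ and $\lambda>0$, and suppose that the method with $g_n(u)=-\lambda\|u\|e$ is uniformly convergent around $\bar z$. Then there is $r>0$ such that*

$$d(c,T^{-1}(v+\tau e))\le\tau/\lambda\quad\text{for all }(c,v)\in\operatorname{gph}T\cap W_r\text{ and }0\le\tau\le r.$$

*Proof.* Consider the set

$$M=\{(x,t)\in X\times[0,\tau]\mid v+te\in T(x),\ \lambda\|x-c\|\le t\},$$

which contains $(c,0)$, with the metric $\max\{\lambda\|x-x'\|,|t-t'|\}$. For small $r$ it is complete, and the method is uniformly convergent at $(x,v+te)$ for every $(x,t)\in M$. Ekeland's principle for the function $-t$ gives $(x^*,t^*)\in M$ such that no other point of $M$ satisfies $\lambda\|x-x^*\|\le t-t^*$.

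Suppose that $t^*<\tau$. Apply Definition 2.2 at $(x^*,v+t^*e)$, with $\varepsilon$ and $\delta$ so small that $\delta+\lambda\varepsilon\le\tau-t^*$. For $x_0=x^*$ and $y=v+(t^*+\delta)e$, the first iterate satisfies

$$v+t_1e\in T(x_1),\quad\text{where }t_1=t^*+\delta+\lambda\|x_1-x^*\|\le\tau.$$

Then $(x_1,t_1)\in M$, contrary to the choice of $(x^*,t^*)$. Hence $t^*=\tau$, which proves the lemma. $\square$

The constants in the lemma depend on $e$. We remove this dependence by the category argument of the open mapping theorem.

**Theorem 3.2.** *The following are equivalent:*

(a) *$T$ is metrically regular at $\bar x$ for $0$;*

(b) *$\operatorname{rad}T>0$;*

(c) *for every unit vector $e\in Y$ there is $\lambda_e>0$ such that the method with $g_n(u)=-\lambda_e\|u\|e$ is uniformly convergent around $\bar z$.*

*Proof.* Proposition 2.3 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). For $j\ge1$, let $E_j$ be the set of all $w\in Y$ such that

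$$d(c,T^{-1}(v+\tau w))\le j|\tau|\quad\text{for all }(c,v)\in\operatorname{gph}T\cap W_{1/j}\text{ and }|\tau|\le1/j.$$

Lemma 3.1, applied to $\pm w/\|w\|$, shows that these sets cover $Y$. By Baire's theorem, the closure of some $E_j$ contains a ball $\mathbb B_\rho(w_0)$ with $\rho>0$.

Let $(c,v)\in\operatorname{gph}T\cap W_r$ and $y\in\mathbb B_r(0)$, with $y\ne v$ and $r$ small. Put $\tau=\|y-v\|/\rho$, and choose $w,w'\in E_j$ such that

$$\|w-w_0-(y-v)/\tau\|\le\rho/4\quad\text{and}\quad\|w'-w_0\|\le\rho/4.$$

Use the definition of $E_j$ first with $\tau w$ and then with $-\tau w'$. This gives $(c',v')\in\operatorname{gph}T$, where $v'=v+\tau(w-w')$, such that

$$\|c'-c\|\le\frac{4j}{\rho}\|y-v\|\quad\text{and}\quad\|y-v'\|\le\frac12\|y-v\|.$$

Repeat the construction from $(c',v')$, stopping if $y$ is reached. All the vectors $w,w'$ have norm at most $\|w_0\|+2\rho$. Hence all the points involved lie within a fixed multiple of $r$ from $\bar z$, and every step is valid for small $r$. By local closedness, we obtain in the limit a point $x\in T^{-1}(y)$ with $\|x-c\|\le(8j/\rho)\|y-v\|$. This is (2.1). $\square$

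We turn to the exact constants. The next lemma combines countably many test terms into one.

**Lemma 3.3.** *Let $0<\mu_k<\lambda$, $0<\theta_k\le1$, $\|e_k\|\le1$ and $r_k>0$, and suppose that*

$$4r_{k+1}<\alpha_k:=(1-\mu_k/\lambda)\theta_kr_k\quad\text{for all }k. \tag{3.1}$$

*Then there is $g\in\mathcal G_\lambda$ such that $g(u)=-\mu_k\|u\|e_k$ whenever $\theta_kr_k\le\|u\|\le2r_k$.*

*Proof.* The function

$$h_k(s)=\max\{0,\min\{\mu_ks,\ \lambda(s-\alpha_k),\ \lambda(4r_k-s)\}\}$$

is Lipschitz with constant $\lambda$, vanishes outside $[\alpha_k,4r_k]$, and equals $\mu_ks$ on $[\theta_kr_k,2r_k]$. The intervals $[\alpha_k,4r_k]$ are disjoint, so $h=\sum_kh_ke_k$ is also Lipschitz with constant $\lambda$. Take $g(u)=-h(\|u\|)$. $\square$

**Lemma 3.4.** *Let $0<q<1$ and $\mu>0$, and suppose that $\operatorname{reg}T>\kappa_0:=q/(\mu(1+q))$. Then arbitrarily near $\bar z$ there is a point $(x^*,y)\in\operatorname{gph}T$, together with unit vectors $w\in X$ and $e\in Y$, with the following property. For all small $r>0$ and $x_0=x^*-rw$, no $x_1$ satisfies*

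$$y+\mu\|x_1-x_0\|e\in T(x_1)\quad\text{and}\quad\|x_1-x^*\|\le qr. \tag{3.2}$$

*Proof.* Fix $K$ with $\kappa_0<K<\operatorname{reg}T$. Since (2.1) fails for $K$, there are $(c,v)\in\operatorname{gph}T$ arbitrarily near $\bar z$, a unit vector $e$, and arbitrarily small numbers $\tau\ge\eta>0$ such that

$$d(c,T^{-1}(v+\tau e))>K\tau+\eta.$$

Put $\Phi(x,t)=\max\{\|x-c\|,\eta\}-Kt$ and

$$M=\{(x,t)\in X\times[0,\tau]\mid v+te\in T(x),\ \Phi(x,t)\le\eta\}.$$

This set contains $(c,0)$. Its points satisfy $\|x-c\|\le Kt+\eta$, and therefore $t<\tau$. It is complete for the metric $\|x-x'\|+|t-t'|$.

Let $C=1+q/(\mu(1-q))$, and let $(x^*,t^*)$ be given by Ekeland's principle on $M$ with $\varepsilon=(K-\kappa_0)/C$. Put $y=v+t^*e$. Take $w=(x^*-c)/\|x^*-c\|$ if $\|x^*-c\|\ge\eta$, and any unit vector otherwise.

Suppose that (3.2) holds, and put $s=\mu\|x_1-x_0\|$. Then $\mu(1-q)r\le s\le2\mu r$. We claim that, for small $r$,

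$$\max\{\|x_1-c\|,\eta\}\le\max\{\|x^*-c\|,\eta\}+\kappa_0s.$$

This is clear if $\|x^*-c\|<\eta$. Otherwise $\|x_0-c\|=\|x^*-c\|-r$, and the triangle inequality gives both

$$\|x_1-c\|\le\|x^*-c\|-r+s/\mu\quad\text{and}\quad\|x_1-c\|\le\|x^*-c\|+qr.$$

Adding these with the weights $q/(1+q)$ and $1/(1+q)$ proves the claim.

Thus $(x_1,t^*+s)\in M$ for small $r$, and $\Phi$ is lower there than at $(x^*,t^*)$ by at least $(K-\kappa_0)s$. The distance between the two points is positive and at most $qr+s\le Cs$. This contradicts the choice of $(x^*,t^*)$. $\square$

Define the *contraction factor* $Q(g)$ as the infimum of all $q>0$ such that (2.2) has a solution $x_1$ for all $(x^*,y)\in\operatorname{gph}T$ near $\bar z$ and all $x_0$ near $\bar x$. We show that there is no mapping for which the factor in Proposition 2.3 can be improved.

**Theorem 3.5.** *Let $\lambda>0$. Then $Q(g)<1$ for every $g\in\mathcal G_\lambda$ if and only if $2\lambda\operatorname{reg}T<1$. In that case*

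$$\max_{g\in\mathcal G_\lambda}Q(g)=\frac{\lambda\operatorname{reg}T}{1-\lambda\operatorname{reg}T}.$$

*Proof.* Let $q^*$ be the right-hand side if $2\lambda\operatorname{reg}T<1$, and let $q^*=1$ otherwise. By Proposition 2.3 it suffices to find $g\in\mathcal G_\lambda$ with $Q(g)\ge q^*$, and we may assume that $q^*>0$.

Choose $q_k\in(0,q^*)$ converging to $q^*$. Since $q_k/(1+q_k)<\lambda\operatorname{reg}T$, Lemma 3.4 applies with $q_k$ and some $\mu_k<\lambda$. It gives points $(x_k^*,y_k)\to\bar z$ and vectors $w_k,e_k$. Choose $r_k$ recursively, small enough for Lemma 3.4 and for (3.1) with $\theta_k=1-q_k$. Let $g$ be given by Lemma 3.3.

Take $x_0=x_k^*-r_kw_k$. If $\|x_1-x_k^*\|\le q_kr_k$, then $\theta_kr_k\le\|x_1-x_0\|\le2r_k$. So for these data (2.2) coincides with (3.2), and it has no solution. Letting $k\to\infty$ gives $Q(g)\ge q^*$. $\square$

When solutions are unique, convergence itself fails beyond the same threshold.

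**Theorem 3.6.** *Suppose that, for some $r>0$, the set $T^{-1}(y)\cap\mathbb B_r(\bar x)$ has at most one point for each $y\in\mathbb B_r(0)$. Then $\operatorname{rad}T=1/(2\operatorname{reg}T)$.*

*Proof.* By Proposition 2.3 and Theorem 3.2 we may assume that $0<\kappa:=\operatorname{reg}T<\infty$, and only the upper bound remains. Near $\bar z$, the inverse of $T$ is a function $S$ defined in a neighborhood of $0$, with Lipschitz modulus $\kappa$ at $0$.

Let $1/(2\kappa)<\mu<\lambda<1/\kappa$. There are $v_k,v_k'\to0$ such that

$$\|v_k-v_k'\|<2\mu r_k,\quad\text{where }r_k=\|S(v_k)-S(v_k')\|\to0.$$

Passing to a subsequence, we may assume (3.1) with $\mu_k=\mu$ and $\theta_k=1$. Lemma 3.3 gives $g\in\mathcal G_\lambda$ such that $g(u)=(v_k'-v_k)/2$ for $\|u\|=r_k$. With $g_n=(-1)^ng$ and $y=(v_k+v_k')/2$, the sequence

$$S(v_k'),\ S(v_k),\ S(v_k'),\ S(v_k),\ldots$$

satisfies (1.2).

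In a sufficiently small fixed ball around $\bar x$, and for large $k$, each step solves $x_{n+1}=S(y-g_n(x_{n+1}-x_n))$. This equation has at most one solution in the ball, because $\kappa\lambda<1$. Hence the only sequence from $S(v_k')$ that stays in the ball diverges. The method is not uniformly convergent at $\bar z$, so $\operatorname{rad}T\le\lambda$. Let $\lambda\downarrow1/(2\kappa)$. $\square$

## 4 Linear proximal terms

In this section and the next, $X=Y=\mathbb R^m$. A *chart* is a bi-Lipschitz map $\chi$ from an open subset of $\mathbb R^m$ onto a relatively open subset of $\operatorname{gph}T$.

**Definition 4.1.** *The mapping $T$ is square if, near $\bar z$, its graph is covered by countably many charts and a set of $m$-dimensional Hausdorff measure zero.*

We fix such charts. If one of them is differentiable at $\xi$, we call $z=\chi(\xi)$ a *smooth point* and $L=\operatorname{rge}D\chi(\xi)$ its *tangent space*. Then $\dim L=m$ and

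$$d(z'-z,L)=o(\|z'-z\|)\quad\text{as }z'\to z\text{ in }\operatorname{gph}T. \tag{4.1}$$

If $f$ is locally Lipschitz and $F$ is maximal monotone with resolvent $J$, then $f+F$ is square, with the local charts $w\mapsto(Jw,\,w-Jw+f(Jw))$. This covers equations, variational inequalities and Karush–Kuhn–Tucker systems. By stratification, every mapping with a semi-algebraic graph of dimension at most $m$ is square. Subdifferentials of semi-algebraic functions are of this kind [10].

We call $T$ *open around* $\bar z$ if $T(\mathbb B_\varepsilon(x))$ is a neighborhood of $y$ for all $(x,y)\in\operatorname{gph}T$ near $\bar z$ and all $\varepsilon>0$. Uniform convergence around $\bar z$ implies this property. Put

$$\varphi_c(v)=d(c,T^{-1}(v)).$$

The next lemma turns a failure of (2.1) into information at one smooth point. It combines Sard's theorem for Lipschitz maps with the last-crossing argument of Zygmund's monotonicity criterion [25]. Passing from openness and almost everywhere bounds to metric estimates is also a theme of [19].

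**Lemma 4.2.** *Let $T$ be square and open around $\bar z$, and let $W$ be a neighborhood of $\bar z$. There are a neighborhood $U$ of $\bar x$ and an open ball $V$ centered at $0$ with the following property. Suppose that $c\in U$, $\|e\|=1$, $K,\tau>0$, $v,v+\tau e\in V$ and*

$$\varphi_c(v+\tau e)>\varphi_c(v)+K\tau. \tag{4.2}$$

*Then there is a smooth point $(x^*,y)\in W$ whose tangent space contains a vector $(a,\beta e)$ with $\|a\|>K\beta\ge0$. Moreover, to each point $(x,y+se)\in\operatorname{gph}T$ near $(x^*,y)$ there corresponds a real number $\sigma$ such that, as $(x,s)\to(x^*,0)$,*

$$(x-x^*,s)=\sigma(a,\beta)+o(|\sigma|),\quad\text{and}\quad\sigma\ge0\text{ whenever }s\ge0. \tag{4.3}$$

*Proof.* Shrink $W$ so that the closedness, openness and squareness assumptions hold in it, and take $r>0$ with $W_{4r}\subset W$. Put $U=\mathbb B_r(\bar x)$ and choose $V\subset T(U)\cap\mathbb B_r(0)$.

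For $c\in U$ and $v\in V$ we have $\varphi_c(v)\le2r$, so this distance is attained in $\mathbb B_{3r}(\bar x)$. The function $\varphi_c$ is lower semicontinuous on $V$ by closedness, and upper semicontinuous by openness at a nearest point. Hence it is continuous.

Write vectors as $w+te$ with $w\perp e$. Let $t_1=\langle v,e\rangle$, $t_2=t_1+\tau$ and $\psi(w,t)=\varphi_c(w+te)-Kt$. By (4.2), the set

$$O=\{(w,h)\in e^\perp\times\mathbb R\mid w+t_1e,\ w+t_2e\in V,\ \ \psi(w,t_1)<h<\psi(w,t_2)\}$$

is nonempty and open. Consider the Lipschitz map

$$F(x,w+te)=(w,\ \|x-c\|-Kt),$$

whose values lie in the $m$-dimensional space $e^\perp\times\mathbb R$. It sends the exceptional set of Definition 4.1 to a null set. For each chart $\chi$, consider the points where $\chi$ or $F\circ\chi$ is not differentiable, or where $D(F\circ\chi)$ is singular. Their image under $F\circ\chi$ is null, by Rademacher's theorem and the area formula [11]. Fix $(w,h)\in O$ outside all these null sets.

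Let $t_0$ be the largest $t\in[t_1,t_2]$ with $\psi(w,t)\le h$. Then $t_1<t_0<t_2$ and $\psi(w,t_0)=h$. Put $y=w+t_0e$, and let $x^*$ be a point of $T^{-1}(y)$ nearest to $c$. Since $F(x^*,y)=(w,h)$, we have $(x^*,y)=\chi(\xi)$, where $\chi$ is differentiable at $\xi$ and $D(F\circ\chi)(\xi)$ is invertible. Also

$$\|x^*-c\|=h+Kt_0>\psi(w,t_1)+Kt_0\ge K(t_0-t_1)>0,$$

so $F$ is differentiable at $(x^*,y)$.

Let $\zeta$ solve $D(F\circ\chi)(\xi)\zeta=(0,1)$. By the chain rule, $D\chi(\xi)\zeta$ has the form $(a,\beta e)$, and

$$\Big\langle\frac{x^*-c}{\|x^*-c\|},a\Big\rangle-K\beta=1. \tag{4.4}$$

A nearby point $(x,y+se)$ of the graph equals $\chi(\xi')$ with $\xi'$ near $\xi$, and

$$F(\chi(\xi'))-F(\chi(\xi))=(0,\sigma),\quad\text{where }\sigma=\|x-c\|-K(t_0+s)-h.$$

Invertibility of the derivative gives $\xi'-\xi=\sigma\zeta+o(|\sigma|)$, and the expansion in (4.3) follows. Since $\sigma\ge\psi(w,t_0+s)-h$, the choice of $t_0$ gives $\sigma\ge0$ for $s=0$ and $\sigma>0$ for small $s>0$.

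By openness, points with $s>0$ exist arbitrarily near $(x^*,y)$. Hence $\beta\ge0$, and (4.4) gives $\|a\|>K\beta$. $\square$

**Theorem 4.3.** *Let $T$ be square and $\lambda>0$. Let $P$ be a finite set of unit vectors whose convex hull contains $\mathbb B_\gamma(0)$, where $\gamma>0$. Suppose that the method with $g_n=g$ is uniformly convergent around $\bar z$ for each of the linear terms*

$$g(u)=-\lambda\langle p,u\rangle e,\qquad p,e\in P. \tag{4.5}$$

*Then $\operatorname{reg}T\le1/(2\lambda\gamma^2)$. In particular:*

(a) *uniform convergence around $\bar z$ for the $2m^2$ terms $g(u)=\pm\lambda u_je_i$, where $e_1,\ldots,e_m$ is the standard basis, implies metric regularity;*

(b) *$\operatorname{rad}T=1/(2\operatorname{reg}T)$, and for every larger $\lambda$ uniform convergence around $\bar z$ fails for some linear term of rank one and norm $\lambda$.*

*Proof.* Choose $W$ so that all the methods (4.5) are uniformly convergent at every point of $\operatorname{gph}T\cap W$. Take $U$ and $V$ from Lemma 4.2, and put $K=1/(2\lambda\gamma)$. We show that (4.2) is impossible for $e\in P$.

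Suppose that it holds, and let $(x^*,y)$, $a$ and $\beta$ be given by the lemma. Choose $p\in P$ with $\langle p,a\rangle\ge\gamma\|a\|>0$. Then

$$b_*:=\beta/\langle p,a\rangle\in[0,2\lambda).$$

Put $\pi(x)=\langle p,x-x^*\rangle$. By (4.3), the points $(x,y+se)$ of the graph near $(x^*,y)$ satisfy

$$s=(b_*+o(1))\pi(x),\quad\text{and}\quad s<0\text{ whenever }\pi(x)<0. \tag{4.6}$$

Let $\varepsilon$ be small. For some $\delta>0$ there is a sequence in $\mathbb B_\varepsilon(x^*)$, generated with the term (4.5) from $x_0=x^*-\delta p$, that converges to a point $x\in T^{-1}(y)$. Put $\pi_n=\pi(x_n)$. The iteration reads

$$y+s_{n+1}e\in T(x_{n+1}),\qquad s_{n+1}=\lambda(\pi_{n+1}-\pi_n).$$

Since $|s_{n+1}|\le2\lambda\varepsilon$, (4.6) gives $s_{n+1}=b_{n+1}\pi_{n+1}$, where all the $b_{n+1}$ are as close to $b_*$ as we wish. Therefore

$$(\lambda-b_{n+1})\pi_{n+1}=\lambda\pi_n,\qquad\pi_0=-\delta.$$

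If $b_*>0$, we can arrange that $|\lambda-b_{n+1}|\le\theta\lambda$ for a fixed $\theta\in(0,1)$. Then $|\pi_n|\ge\theta^{-n}\delta$, although the sequence is bounded.

If $b_*=0$, we can arrange that $\lambda-b_{n+1}>0$. Then all the $\pi_n$ are negative, so $s_{n+1}<0$ by (4.6), and $\pi_n$ decreases. The limit satisfies $y\in T(x)$ and $\pi(x)\le-\delta$, which contradicts (4.6) with $s=0$.

Thus (4.2) never holds for $e\in P$. For $v,v'$ near $0$, write $v'-v=\sum_{e\in P}\tau_ee$ with $\tau_e\ge0$ and $\sum\tau_e=\|v'-v\|/\gamma$. The corresponding broken line stays in $V$, so

$$\varphi_c(v')\le\varphi_c(v)+(K/\gamma)\|v'-v\|.$$

Taking $c\in T^{-1}(v)\cap U$ gives (2.1) with the constant $1/(2\lambda\gamma^2)$.

For (a), take $P=\{\pm e_1,\ldots,\pm e_m\}$. For (b), choose $P$ with $\gamma$ close to $1$ and use Proposition 2.3. $\square$

## 5 The classical proximal term

The method (1.3) converges for many monotone mappings that are not metrically regular, so it calls for a weaker condition. Let $\widehat N(z)$ be the regular normal cone to $\operatorname{gph}T$ at $z$. It consists of the vectors $\nu$ with $\langle\nu,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in the graph. For $\lambda>0$, consider the condition

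$$\|p\|^2+2\lambda\langle p,q\rangle\ge0\quad\text{for all }z\in\operatorname{gph}T\text{ near }\bar z\text{ and all }(p,-q)\in\widehat N(z). \tag{5.1}$$

It remains true when $\lambda$ is decreased. The stronger inequality $\langle p,q\rangle\ge0$ characterizes maximal monotonicity when it is combined with hypomonotonicity [6]. We impose no such additional assumption, and the resolvent may be set-valued.

The following lemma is proved by the penalization argument behind the coderivative criterion for metric regularity [20].

**Lemma 5.1.** *Assume (5.1). There is $r>0$ such that for all $(x^*,y)\in\operatorname{gph}T\cap W_r$, $x_0\in\mathbb B_r(\bar x)$ and $\mu\in(0,\lambda]$ there is $x_1$ with $y\in\mu(x_1-x_0)+T(x_1)$ and*

$$\|x_1-x^*\|^2+(1-\mu/\lambda)\|x_1-x_0\|^2\le\|x_0-x^*\|^2. \tag{5.2}$$

*Proof.* Choose $\rho>0$ so that $\operatorname{gph}T\cap W_\rho$ is compact and (5.1) holds on it. Put $c=1-\mu/\lambda$ and $u=x_0-x^*$; we may assume that $u\ne0$. For a point $(x,v)$, write $a=x-x^*$ and $b=(v-y)/\mu$. Given $\theta\in[1/2,1)$ and $\eta\in(0,\|u\|]$, minimize

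$$\Psi(x,v)=\|a+b-u\|+\theta\sqrt{\|a\|^2+c\|b\|^2+\eta^2}$$

over $\operatorname{gph}T\cap W_\rho$. Comparison with $(x^*,y)$ shows that a minimizer satisfies

$$\Psi(x,v)\le\|u\|+\theta\eta. \tag{5.3}$$

Hence $\|a\|\le3\|u\|$ and $\|b\|\le6\|u\|$. So the minimizer is interior to $W_\rho$ if $r$ is small, independently of $\mu$.

Suppose that $a+b\ne u$ at the minimizer, and let $w$ be the unit vector along $a+b-u$. Then $\Psi$ is differentiable there, and

$$\nabla\Psi=\big(w+\alpha,\ (w+\sqrt c\,\beta)/\mu\big)\quad\text{with }\|\alpha\|^2+\|\beta\|^2\le\theta^2.$$

The vector $(p,-q)=-\nabla\Psi$ is a regular normal. With $h=w+\alpha$ we get

$$\begin{aligned}\frac\mu\lambda\big(\|p\|^2+2\lambda\langle p,q\rangle\big)&=\big(\|h\|^2-2\langle h,w\rangle\big)-\big(c\|h\|^2+2\sqrt c\,\langle h,\beta\rangle\big)\\&\le\|\alpha\|^2-1+\|\beta\|^2<0,\end{aligned}$$

contrary to (5.1). Thus $a+b=u$, that is, $b=x_0-x$ and $v=y-\mu(x-x_0)$. Let $\theta\to1$ and $\eta\to0$. By (5.3), any cluster point $x_1$ of the points $x$ has the required properties. $\square$

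We call a square mapping *symmetric* if its charts can be chosen so that every tangent space $L$ satisfies

$$\langle a,b'\rangle=\langle a',b\rangle\quad\text{for all }(a,b),(a',b')\in L.$$

The main example is $T=\partial f$, where $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$. Indeed, by [24, Proposition 13.37], applied to the restriction of $f$ to a small ball, for every sufficiently large $\lambda$ the graph of $\partial f$ near $\bar z$ has the chart

$$w\mapsto\big(J_\lambda(w),\ \lambda(w-J_\lambda(w))\big),\qquad w\text{ near }\bar x, \tag{5.4}$$

where $J_\lambda$ is Lipschitz, monotone, and the gradient of a $C^1$ function. Its derivative is therefore a symmetric matrix wherever it exists.

**Theorem 5.2.** *For $\lambda>0$, consider the following properties:*

(a) *condition (5.1) holds;*

(b) *for every $(x^*,y)\in\operatorname{gph}T$ near $\bar z$ and every $x_0$ sufficiently near $x^*$, there is $x_1$ with $y\in\lambda(x_1-x_0)+T(x_1)$ and $\|x_1-x^*\|\le\|x_0-x^*\|$;*

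(c) *the method (1.3) is locally convergent around $\bar z$ whenever $\lambda_n>0$ and $\sup_n\lambda_n<\lambda$;*

(d) *the method (1.3) with $\lambda_n=\lambda$ is locally convergent around $\bar z$.*

*Then (a) and (b) are equivalent, and they imply (c). If $T$ is square and symmetric, then (d) implies (a).*

For square symmetric mappings, the parameters satisfying (d) therefore form an interval, possibly empty, with the same endpoints as the interval of those satisfying (5.1).

*Proof.* Lemma 5.1 shows that (a) implies (b). Assume (b), and let $(p,-q)\in\widehat N(x^*,y)$. Apply (b) with $x_0=x^*-tq$ and $t\downarrow0$. The normal inequality at the point $(x_1,y+\lambda(x_0-x_1))$ gives

$$\langle p+\lambda q,x_1-x^*\rangle+\lambda t\|q\|^2\le o(t).$$

Since $\|x_1-x^*\|\le t\|q\|$, we obtain $\lambda\|q\|\le\|p+\lambda q\|$, which is (5.1).

Next we prove that (a) implies (c). Let $r$ be as in Lemma 5.1, decreased if necessary. Take $(x^*,y)\in\operatorname{gph}T\cap W_{r/2}$ and $x_0$ with $0<R:=\|x_0-x^*\|\le r/4$; for $x_0=x^*$ the constant sequence will do. We construct indices $n_k$ and points $a_k\in T^{-1}(y)$ with $\|x_{n_k}-a_k\|\le2^{-k}R$, beginning with $n_0=0$ and $a_0=x^*$.

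Given $n_k$ and $a_k$, continue the sequence indefinitely by Lemma 5.1, with $a_k$ in place of $x^*$. By (5.2), the new points stay within $2^{-k}R$ of $a_k$ and the steps are square summable. Any cluster point $a_{k+1}$ is therefore a solution of (1.1). Choose $n_{k+1}>n_k$ with $\|x_{n_{k+1}}-a_{k+1}\|\le2^{-k-1}R$, and discard the later points.

We have $\|a_{k+1}-a_k\|\le2^{-k}R$, and $\|x_n-a_k\|\le2^{-k}R$ for $n_k\le n\le n_{k+1}$. So all the points lie in $\mathbb B_{2R}(x^*)$, where the lemma applies, and $x_n$ converges to the solution $\lim a_k$.

Finally, let $T$ be square and symmetric, and assume (d). The mapping

$$\widetilde T(x)=x-\bar x+T(x)/\lambda$$

is also square and symmetric, with locally closed graph at $\bar z$. To $(x^*,y)\in\operatorname{gph}T$ corresponds the point $(x^*,\tilde y)\in\operatorname{gph}\widetilde T$, where $\tilde y=x^*-\bar x+y/\lambda$. With $u_n=x_n-x^*$, the iteration becomes

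$$(x^*,\tilde y)+(u_{n+1},u_n)\in\operatorname{gph}\widetilde T. \tag{5.5}$$

Taking $n=0$ shows that $\widetilde T$ is open around $\bar z$. Apply Lemma 4.2 to $\widetilde T$, with $W$ so small that the method is locally convergent at all the corresponding points. We claim that (4.2) is impossible for $K=1$.

Otherwise there is a smooth point $(x^*,\tilde y)\in W$ whose tangent space $L$ contains a pair $(a,b)$ with $\|a\|>\|b\|$. Let $E$ be the projection of $L$ on the second factor. Symmetry and $\dim L=m$ give

$$L=\{(Mb+k,b)\mid b\in E,\ k\in E^\perp\},$$

where $M:E\to E$ is symmetric. Let $\Pi_0$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues in $[-1,1]$, and put $\Pi_1=I-\Pi_0$. For some $\theta\in(0,1)$,

$$\|\Pi_0a\|\le\|\Pi_0b\|\quad\text{and}\quad\|\Pi_1b\|\le\theta\|\Pi_1a\|\quad\text{for all }(a,b)\in L.$$

In particular $\Pi_1\ne0$. Put $H(u)=\|\Pi_1u\|-\|\Pi_0u\|$ and fix $\rho\in(1,1/\theta)$. For nonzero $(a,b)\in L$,

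$$H(a)-\rho H(b)\ge(1-\rho\theta)\|\Pi_1a\|+(\rho-1)\|\Pi_0b\|>0.$$

The left-hand side is continuous and positively homogeneous. By (4.1) and (5.5), every sequence that stays sufficiently near $x^*$ therefore satisfies $H(u_{n+1})\ge\rho H(u_n)$. If $u_0$ is a nonzero vector in the range of $\Pi_1$, then $H(u_n)\to\infty$. This contradicts local convergence and proves the claim.

Hence $v\mapsto d(c,\widetilde T^{-1}(v))$ is Lipschitz with constant $1$ on $V$ for every $c\in U$. For any $(x^*,y)\in\operatorname{gph}T$ near $\bar z$ and $x_0$ near $x^*$, this gives

$$d\big(x^*,\widetilde T^{-1}(\tilde y+x_0-x^*)\big)\le\|x_0-x^*\|.$$

The distance is attained by local closedness, so (b) holds. $\square$

For large parameters the criterion reduces to local monotonicity. By Rockafellar [23], for the functions below this is the same as variational convexity.

**Corollary 5.3.** *Let $T=\partial f$, where $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$. For every sufficiently large $\lambda$, the method (1.3) with $\lambda_n=\lambda$ is locally convergent around $\bar z$ if and only if $\operatorname{gph}\partial f$ is monotone in a neighborhood of $\bar z$.*

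*Proof.* If the graph is monotone near $\bar z$, then $J_{2\lambda}$ is nonexpansive near $\bar x$. So property (b) of Theorem 5.2 holds with the parameter $2\lambda$, and (c) gives convergence.

Conversely, convergence implies (b). Hence $\|DJ_\lambda\|\le1$ wherever the derivative exists near $\bar x$. These derivatives are symmetric and positive semidefinite. Integrating along a segment, for almost all $w,w'$ near $\bar x$ we get $J_\lambda(w')-J_\lambda(w)=M(w'-w)$, where $M$ is symmetric with spectrum in $[0,1]$. Since $M(I-M)$ is positive semidefinite, the two corresponding points (5.4) are monotonically related. By continuity this holds for all $w,w'$ near $\bar x$. $\square$

## 6 Examples and counterexamples

Convergence must be required around $\bar z$ in Theorems 3.2 and 4.3, and not only at $\bar z$. The mapping $T(x)=\{0,x\}$ on $\mathbb R$ is square and contains the identity. So the method is uniformly convergent at $(0,0)$ for all $g_n\in\mathcal G_\lambda$ with $\lambda<1/2$. But $d(x,T^{-1}(y))=|x-y|$ for $y\ne0$, while $d(y,T(x))\le|y|$. Hence $T$ is not metrically regular.

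The formula $\operatorname{rad}T=1/(2\operatorname{reg}T)$ needs an assumption such as uniqueness or squareness. Take the mapping $T(x)=[x,\infty)$ considered in [4], for which $\operatorname{reg}T=1$. For $\lambda<1$ and $g_0\in\mathcal G_\lambda$, the point

$$x_1=x_0-\frac{\max\{x_0-y,0\}}{1-\lambda}$$

satisfies both $x_1+g_0(x_1-x_0)\le y$ and $x_1\le y$. The sequence can remain at $x_1$, so $\operatorname{rad}T\ge1$.

In general, nonlinear terms cannot be omitted from Theorem 3.2. Define $T:\mathbb R^4\to\mathbb R$ by

$$T(\xi)=\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2.$$

It is not metrically regular at $0$, where its derivative vanishes. If $g_0$ is linear, this quadratic form is indefinite on $\ker g_0$. So for every $x^*$ there are arbitrarily small $u_\pm\in\ker g_0$ with $T(x^*+u_-)<T(x^*)<T(x^*+u_+)$. For $(x_0,y)$ near $(x^*,T(x^*))$, the segment $x_0+[u_-,u_+]$ then contains a solution $x_1$ of $T(x)=y$, and $x_1$ is an admissible first iterate. Thus the method is uniformly convergent at every point of the graph, for all linear terms.

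Condition (5.1) covers more than the two earlier theories together. If $T^{-1}+\rho I$ is maximal monotone and $2\rho\lambda\le1$, the resolvent $(I+T/\lambda)^{-1}$ is everywhere defined and nonexpansive. Property (b) of Theorem 5.2 then holds for $T$, and for any mapping with the same graph near $\bar z$. By Proposition 2.3, it also holds if $2\lambda\operatorname{reg}T<1$.

Now let $h=r^2\cos3\vartheta$ in polar coordinates on $\mathbb R^2$. Off the origin, its Hessian is bounded and has determinant $-14\cos^23\vartheta-9\sin^23\vartheta\le-9$. In complex notation,

$$\nabla h=\tfrac r2\big(5e^{-2i\vartheta}-e^{4i\vartheta}\big),$$

which is a double covering of the punctured plane. Lifting segments shows that $\nabla h$ is metrically regular at the origin. Hence $T(t,\zeta)=(t^3,\nabla h(\zeta))$ has property (b) for small $\lambda$, because both factors have it. Yet $T$ is not metrically regular at the origin, on account of the first factor. Nor is $T^{-1}+\rho I$ locally monotone for any $\rho$: each of its localizations is two-valued on an open set, whereas a monotone mapping has at most one value at almost every point.

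Lastly, symmetry cannot be dropped from the final assertion of Theorem 5.2. The linear mapping $T(\xi_1,\xi_2)=(\xi_1+\xi_2,0)$ is square and satisfies $T^2=T$. For every $\lambda>0$ the powers of its resolvent converge to $I-T$, so the method is locally convergent at every point of the graph. Its normals are the pairs $(p,-q)$ with $p=(q_1,q_1)$. For $q_1=1$ and $q_2\to-\infty$,

$$\|p\|^2+2\lambda\langle p,q\rangle=2+2\lambda(1+q_2)\to-\infty,$$

so (5.1) fails for every $\lambda>0$.
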